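# Sparse Characterizations and the Size of Signatures in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of interpretations is realizable in an argumentation formalism if it is exactly the semantics of some knowledge base over the same vocabulary. Linsbichler, Pührer and Strass characterized realizability over $n$ statements by functions with $n2^n$ table entries. They also showed that Dung frameworks, SETAFs, bipolar abstract dialectical frameworks (BADFs) and general ADFs form a strict hierarchy under the admissible, complete, preferred and two-valued model semantics. We sharpen both results. For BADFs under preferred or model semantics, we give an exact characterization with only $O(2^n(\log n)^{3/2}/\sqrt n)$ entries, which yields a decision procedure running in time $2^{o(2^n)}$. For fifteen of the sixteen combinations of formalism and semantics, we determine the logarithm of the number of realizable sets, and thus the optimal length of a characterization, up to a constant factor. For BADFs under preferred semantics our bounds differ by a factor $O((\log n)^{3/2})$. In all cases, if a level of the hierarchy realizes $N$ sets, then the level below realizes only $N^{o(1)}$ of them as $n\to\infty$.

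## 1 Introduction

The argumentation frameworks (AFs) of Dung (1995) relate arguments by individual attacks. The SETAFs of Nielsen and Parsons (2006) let several arguments attack together. Abstract dialectical frameworks (ADFs) allow arbitrary acceptance conditions, and bipolar ADFs (BADFs) allow those in which every link supports or attacks (Brewka and Woltran 2010; Brewka et al. 2013).

What such generalizations gain can be measured by their *signatures*, the collections of interpretation sets they realize. Dunne et al. (2015) studied signatures of AFs. Strass (2015) treated two-valued semantics of ADFs, Pührer (2015, 2020) their three-valued semantics, and Dvořák, Keshavarzi Zafarghandi and Woltran (2023) three-valued semantics of SETAFs.

The work closest to ours is by Linsbichler, Pührer and Strass (2016). They consider the admissible ($\mathit{adm}$), complete ($\mathit{com}$), preferred ($\mathit{prf}$) and two-valued model ($\mathit{mod}$) semantics. Their Theorem 5 and Corollary 6 reduce realizability to the existence of a *characterization function*, and their algorithm searches for its $n2^n$ entries. Their Theorem 8 shows by small examples that AFs, SETAFs, BADFs and ADFs have strictly increasing signatures.

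This paper asks how much of a characterization function is needed, and how far apart the signatures lie. Both questions concern the size of a signature, since a characterization determines the set it characterizes. Table 1 gives our answer. As in the work just cited, the vocabulary is fixed and auxiliary statements are not allowed.

| | $\mathit{mod}$ | $\mathit{prf}$ | $\mathit{adm}$ and $\mathit{com}$ |
|---|---|---|---|
| AF | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| SETAF | $\Theta(2^n/\sqrt n)$ | $\Theta(2^n/\sqrt n)$ | $\Theta(2^n/\sqrt n)$ |
| BADF | $\Theta\big(2^n\sqrt{(\log n)/n}\big)$ | $\Omega(2^n(\log n)/\sqrt n)$, $O(2^n(\log n)^{5/2}/\sqrt n)$ | $\Theta(2^n\sqrt n)$ |
| ADF | $2^n$ | $\Theta(2^n\log n)$ | $\Theta(2^n n)$ |

*Table 1: The binary logarithm of the number of realizable sets over $n$ statements.*

The AF row is elementary. The entries for SETAFs and ADFs under $\mathit{mod}$ follow from known characterizations. The entry for ADFs under $\mathit{prf}$ follows from a count by Alon, Balogh and Potapov (2024). To our knowledge, the other nine entries are new.

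Counting knowledge bases does not give these results. Up to equivalence of acceptance conditions, there are $2^{\Theta(2^n\sqrt n)}$ SETAFs and also $2^{\Theta(2^n\sqrt n)}$ BADFs. Both numbers exceed the number of all sets of two-valued interpretations. Our main upper bounds show that most of the information in such a knowledge base has no effect on the semantics in question.

After the preliminaries, Section 3 develops short characterizations for BADFs and short descriptions for SETAFs. Section 4 proves the lower bounds and compares the formalisms. Section 5 discusses related work and the remaining gap.

## 2 Preliminaries

Let $A$ be a set of $n\ge2$ statements, and put
$$W=\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).$$
We write $\log$ for the binary logarithm. Implied constants are absolute, and in asymptotic estimates we assume that $n$ is large. We abbreviate $x\cup\{a\}$ by $x+a$ and $x\setminus\{a\}$ by $x-a$.

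**Three-Valued Interpretations.** We identify a two-valued interpretation with its set of true statements and call it a *point*. The distance between two points is the number of statements on which they differ. Two points differing only on $a$ are *neighbours* and form an *$a$-edge*.

We identify an interpretation $v:A\to\{\mathbf t,\mathbf f,\mathbf u\}$ with the *cube* of its two-valued extensions. A statement $a$ is *free* in this cube if $v(a)=\mathbf u$, and *fixed* otherwise. The *dimension* is the number of free statements. More informative interpretations correspond to smaller cubes. The smallest cube containing points $x,y$ is $\langle x,y\rangle$. Every cube is an interval $[I,J]=\{x\mid I\subseteq x\subseteq J\}$ with *lower end* $I$ and *upper end* $J\supseteq I$.

**Abstract Argumentation Formalisms.** An ADF has an acceptance formula $\varphi_a$ for each $a\in A$. We identify it with the function
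$$f:2^A\to2^A,\qquad f(x)=\{a\mid x\models\varphi_a\}.$$
The usual characteristic operator maps a cube $Q$ to the smallest cube containing $f(Q)$. Accordingly, $Q$ is

- *admissible* if $f(Q)\subseteq Q$;
- *complete* if it is the smallest cube containing $f(Q)$;
- *preferred* if it is an inclusion-minimal admissible cube;
- a *model* if it is admissible and consists of one point.

A nonempty intersection of admissible cubes is admissible, so distinct preferred cubes are disjoint. If $Q$ is admissible, then the smallest cube containing $f(Q)$ is an admissible subcube of $Q$. Hence the preferred cubes are also the minimal complete ones.

An ADF is *bipolar* if every $\varphi_a$ is *unate*, that is, monotone or antitone in each variable. In a SETAF, every $\varphi_a$ is a conjunction of nonempty negative clauses. Equivalently, $f$ is antitone and $f(\emptyset)=A$. In an AF, every $\varphi_a$ is a conjunction of negative literals.

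The *flip set* of $a$ is
$$K_a=\{x\mid x\text{ and }f(x)\text{ differ on }a\}.$$
Every choice of flip sets defines exactly one ADF, and
$$Q\text{ is admissible}\iff Q\cap K_a=\emptyset\text{ for every }a\text{ fixed in }Q.\tag{1}$$
In particular, enlarging flip sets never creates an admissible cube.

**Realizability.** Let $\sigma(f)$ be the set of $\sigma$-interpretations of $f$. The signature of a formalism $\mathcal F$ and its logarithmic size are
$$\Sigma^\sigma_{\mathcal F}=\{\sigma(f)\mid f\in\mathcal F\text{ over }A\},\qquad s^\sigma_{\mathcal F}(n)=\log|\Sigma^\sigma_{\mathcal F}|.$$
Members of the signature are *realizable*. For $\sigma\ne\mathit{prf}$, the $\sigma$-characterizations of $V$ in the sense of Linsbichler, Pührer and Strass are exactly the functions $f$ with $\sigma(f)=V$. We use the term in this sense for $\mathit{prf}$ too.

Each of $\mathit{adm}(f)$ and $\mathit{com}(f)$ determines $\mathit{prf}(f)$, which determines $\mathit{mod}(f)$. Thus
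$$s^{\mathit{mod}}_{\mathcal F}\le s^{\mathit{prf}}_{\mathcal F}\le\min\{s^{\mathit{adm}}_{\mathcal F},s^{\mathit{com}}_{\mathcal F}\}.\tag{2}$$

**Combinatorial Tools.** A set of points is *unate* if its indicator function is unate. Any union of cubes through a common point is unate. We use three published results.

- **(T1)** There are $2^{O(W)}$ union-closed families of subsets of $A$ (Alekseev 1989; Burosch et al. 1991; stated there dually for intersections). The same bound follows for up-sets, which are union-closed, and for down-sets, their complements.
- **(T2)** If $U$ is a union of at most $m$ unate sets, where $m\ge2$, then $O(2^n\sqrt{n\log m})$ edges join $U$ to its complement (Kane 2014, Proposition 3).
- **(T3)** The hypercube on $2^A$ has at least $(n/e)^{2^{n-1}}$ perfect matchings and at most $(n+1)^{2^{n-1}}$ partitions into cubes (Alon, Balogh and Potapov 2024, Propositions 1.3 and 1.6).

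## 3 A Sparse Framework for Realizability

### 3.1 Bipolar ADFs

Once the polarities of the links are known, one element of a flip set forces many others. We begin by making this precise.

**Definition 1.** A *pole vector* is a tuple $c=(c_a)_{a\in A}$ of points with $a\in c_a$. For a point $y$ and a statement $a$, put
$$\operatorname{cone}(y,a)=\begin{cases}\langle y,c_a\rangle&\text{if }a\in y,\\ \langle y,A\setminus c_a\rangle&\text{if }a\notin y.\end{cases}$$

The statement $a$ is fixed in this cone. If $x\in\operatorname{cone}(y,a)$, then $\operatorname{cone}(x,a)\subseteq\operatorname{cone}(y,a)$.

**Proposition 1.** *An ADF is bipolar if and only if there is a pole vector such that, for every $a$:*

*(i) $\operatorname{cone}(y,a)\subseteq K_a$ for all $y\in K_a$;*

*(ii) $K_a$ contains no $a$-edge, or $K_a$ meets every $a$-edge.*

*Proof.* Among the points containing $a$, the set $K_a$ consists of those falsifying $\varphi_a$. Among the other points, it consists of those satisfying $\varphi_a$. On either half, (i) therefore says that $\varphi_a$ is antitone in the variables of $c_a-a$ and monotone in those of $A\setminus c_a$.

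Monotonicity in $a$ itself fails exactly when both ends of some $a$-edge lie in $K_a$. Antitonicity in $a$ fails exactly when both ends of some $a$-edge lie outside $K_a$. So (ii) says that one of the two holds. ∎

We now replace the table of a characterization function by a list of cones.

**Definition 2.** Let $c$ be a pole vector, $G\subseteq2^A\times A$, and $V$ a set of cubes. Let $f_G$ be the ADF with flip sets
$$K_a^G=\bigcup_{(y,a)\in G}\operatorname{cone}(y,a).$$
Let $M_a$ be the union of all cones $\operatorname{cone}(y,a)$, $y\in2^A$, that avoid every cube of $V$ in which $a$ is fixed.

For $\sigma\in\{\mathit{prf},\mathit{mod}\}$, we call $(c,G)$ a *sparse $\sigma$-characterization* of $V$ if

1. $\sigma(f_G)=V$, and
2. for each $a$, the set $K_a^G$ contains no $a$-edge or the set $M_a$ meets every $a$-edge.

Its *size* is $|G|$.

**Example 1.** Let $A=\{a,b\}$ and $V=\{\mathbf{tt},\mathbf{ff}\}$. Take $c_a=\{a\}$, $c_b=\{b\}$ and $G=\{(\{a\},a),(\{b\},b)\}$. Both cones are single points, and $f_G$ has the acceptance formulas $\varphi_a=\varphi_b=a\wedge b$. This is a sparse characterization of $V$ under both semantics.

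The ADF $f_G$ need not be bipolar, but the second condition lets us repair it.

**Proposition 2.** *Let $\sigma\in\{\mathit{prf},\mathit{mod}\}$. If $V$ has a sparse $\sigma$-characterization, then $V\in\Sigma^\sigma_{\mathrm{BADF}}$.*

*Proof.* Since $V\subseteq\mathit{adm}(f_G)$, (1) gives $K_a^G\subseteq M_a$. Replace $K_a^G$ by $M_a$ whenever $K_a^G$ contains an $a$-edge. The resulting ADF $g$ is bipolar by Proposition 1, and (1) gives
$$V\subseteq\mathit{adm}(g)\subseteq\mathit{adm}(f_G).$$
For $\sigma=\mathit{mod}$, the one-point cubes of $\mathit{adm}(g)$ are thus exactly the members of $V$. For $\sigma=\mathit{prf}$, the members of $V$ remain minimal, and every cube of $\mathit{adm}(g)$ contains one of them. In both cases $\sigma(g)=V$. ∎

For the converse we show that few cones suffice. Fix a BADF $f$ and a pole vector as in Proposition 1. Call $G$ *sound* if $y\in K_a$ for all $(y,a)\in G$. In that case $K_a^G\subseteq K_a$ and $\mathit{adm}(f)\subseteq\mathit{adm}(f_G)$. Write
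$$N(y)=\{a\mid y\in K_a\},\qquad N_G(y)=\{a\mid y\in K_a^G\}.$$
Each $K_a^G$ is a union of two unate sets. So (T2) applies, with $m=2n$, to every union of sets $K_a^G$.

The next proposition is a greedy selection in the style of the container method (Kleitman and Winston 1982).

**Proposition 3.** *For every integer $t\ge1$ there is a sound $G$ of size $O(t2^n/n)$ with the following property. Whenever $a\in N(y)\setminus N_G(y)$, at least $n/8$ neighbours $x$ of $y$ satisfy*
$$a\in N_G(x)\quad\text{or}\quad|N_G(x)|\ge t.\tag{3}$$

*Proof.* Start with all pairs $(y,a)$ such that $y\in K_a$ and $\operatorname{cone}(y,a)$ has dimension less than $n/4$. By Hoeffding's inequality there are at most $2n\,e^{-n/8}2^n=O(2^n/n)$ of them.

As long as the property fails for a pair $(y,a)$, add that pair to $G$. Its cone contains at least $n/4$ neighbours of $y$. At least $n/8$ of these violate (3) before the addition, and each of them gains $a$. Hence
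$$\sum_x\min\{t,|N_G(x)|\}$$
increases by at least $n/8$. This sum never exceeds $t2^n$, so there are at most $8t2^n/n$ additions. ∎

**Proposition 4.** *There is a sound $G$ of size $O(2^n(\log n)^{3/2}/\sqrt n)$ with $\mathit{prf}(f_G)=\mathit{prf}(f)$.*

*Proof.* Put $d=\lceil\log n\rceil$ and take $G$ from Proposition 3 with $t=2d$. We enlarge it in two stages.

*Stage 1: points in few flip sets.* Let $Y=\{y\mid|N_G(y)|<d\}$. For each $y\in Y$ select
$$r(y)=\min\{d,|N(y)\setminus N_G(y)|\}$$
statements from $N(y)\setminus N_G(y)$. We first bound the total number selected.

For a neighbour $x$ of $y\in Y$, put
$$w(y,x)=\min\{d,|N_G(x)\setminus N_G(y)|\}.$$
The point $x$ satisfies (3) for at most $w(y,x)$ of the statements selected at $y$. Indeed, if $|N_G(x)|\ge2d$, then $w(y,x)=d\ge r(y)$. Otherwise each such statement lies in $N_G(x)\setminus N_G(y)$, and there are at most $d$ of them. Proposition 3 therefore gives
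$$\sum_{x\text{ neighbour of }y}w(y,x)\ge r(y)\,n/8.\tag{4}$$

Form $R\subseteq A$ by including each statement independently with probability $1/(2d)$, and put $U_R=\bigcup_{a\in R}K_a^G$. For $y\in Y$, the set $R$ avoids $N_G(y)$ with probability at least $1/2$. Independently, it meets $N_G(x)\setminus N_G(y)$ with probability at least
$$1-e^{-w(y,x)/(2d)}\ge w(y,x)/(4d).$$
Thus $y\notin U_R$ and $x\in U_R$ hold together with probability at least $w(y,x)/(8d)$.

By (4), the expected number of edges joining $U_R$ to its complement is at least $\frac n{64d}\sum_{y\in Y}r(y)$. Comparison with (T2) yields
$$\sum_{y\in Y}r(y)=O\Big(d\,2^n\sqrt{(\log n)/n}\Big).$$
Add the pair $(y,a)$ to $G$ for each statement $a$ selected at $y$. Now every point $y$ satisfies
$$N_G(y)=N(y)\quad\text{or}\quad|N_G(y)|\ge d.\tag{5}$$
Further sound additions preserve (5).

*Stage 2: large cubes.* Call a cube *spurious* if it is preferred for $f_G$ but not admissible for $f$. By (1), a spurious cube $Q$ contains a point $y$ and fixes a statement $a$ such that $a\in N(y)\setminus N_G(y)$. By (5), $|N_G(y)|\ge d$. All statements in $N_G(y)$ are free in $Q$, so $Q$ has dimension at least $d$.

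In one round, add such a pair $(y,a)$ for every spurious cube. Spurious cubes are pairwise disjoint. If their least dimension is $j$, the round therefore adds at most $2^{n-j}$ pairs.

Suppose $Q'$ is spurious after the round. It was admissible before the round, so it contains a cube $Q$ that was preferred then. If $Q$ were admissible for $f$, it would still be admissible for the enlarged $G$. Minimality would give $Q'=Q$, contradicting that $Q'$ is spurious. Thus $Q$ was spurious and is no longer admissible, whence $Q\subsetneq Q'$.

The least dimension of a spurious cube thus rises in each round. After at most $\sum_{j\ge d}2^{n-j}\le2^{n+1}/n$ additions, none remains.

Now every preferred cube of $f_G$ is admissible for $f$. It is preferred for $f$ because $\mathit{adm}(f)\subseteq\mathit{adm}(f_G)$. Conversely, a preferred cube of $f$ contains a preferred cube of $f_G$ and must equal it. ∎

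Together these propositions give our characterization.

**Theorem 5.** *There is a constant $C$ such that, for $\sigma\in\{\mathit{prf},\mathit{mod}\}$ and all $n\ge2$, a set $V$ of interpretations over $n$ statements is realizable by a BADF under $\sigma$ if and only if it has a sparse $\sigma$-characterization of size at most $C\,2^n(\log n)^{3/2}/\sqrt n$.*

*Proof.* Sufficiency is Proposition 2. For necessity, let $f$ be a BADF with $\sigma(f)=V$ and take $G$ from Proposition 4. The preferred cubes determine the models, so $\sigma(f_G)=V$ for either semantics.

If $K_a$ contains no $a$-edge, neither does $K_a^G$. Otherwise $K_a$ meets every $a$-edge. Then so does $M_a$, since $K_a\subseteq M_a$ by (1) and Proposition 1(i).

For the finitely many small $n$, take all pairs $(y,a)$ with $y\in K_a$ and enlarge $C$. ∎

### 3.2 Deciding and Counting

**Corollary 6.** *We have $s^{\mathit{prf}}_{\mathrm{BADF}}=O(2^n(\log n)^{5/2}/\sqrt n)$. For $\sigma\in\{\mathit{prf},\mathit{mod}\}$, one can decide whether a given set over $n$ statements is realizable by a BADF, and construct a realization if so, in deterministic time*
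$$2^{O(2^n(\log n)^{5/2}/\sqrt n)}.$$

*Proof.* Let $g$ be the size bound in Theorem 5. There are at most
$$2^{n^2}(en2^n/g)^g=2^{O(g\log n)}$$
pairs $(c,G)$ with $|G|\le g$, and each determines $\mathit{prf}(f_G)$. To decide realizability, enumerate these pairs. Testing Definition 2 and carrying out the repair in Proposition 2 take time $2^{O(n)}$ per pair. ∎

To describe only the models, we need not record which statement excludes a point. This saves a factor $(\log n)^2$.

**Proposition 7.** $s^{\mathit{mod}}_{\mathrm{BADF}}=O\big(2^n\sqrt{(\log n)/n}\big)$.

*Proof.* Given a BADF, take $G$ from Proposition 3 with $t=1$. The non-models form the set $U=\bigcup_aK_a$, which contains $U^G=\bigcup_aK_a^G$. Let $Z$ consist of the points outside $U^G$ with at least $n/8$ neighbours in $U^G$.

By Proposition 3, $U\setminus U^G\subseteq Z$. By (T2), $|Z|=O(2^n\sqrt{(\log n)/n})$. Both $U^G$ and $Z$ depend only on $(c,G)$, so the model set is determined by $(c,G)$ and a subset of $Z$. Since $|G|=O(2^n/n)$, there are only $2^{O(2^n(\log n)/n)}$ choices for $(c,G)$. ∎

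### 3.3 SETAFs

A SETAF consists of $n$ down-sets, the model sets of its acceptance formulas. We show that eight families of the kind counted by (T1) determine all four of its semantics, however large $n$ is.

**Proposition 8.** *For every $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{mod}\}$ we have $s^\sigma_{\mathrm{SETAF}}=O(W)$.*

*Proof.* Let $f$ be any antitone function. The smallest cube containing $f([I,J])$ is $[f(J),f(I)]$. Thus $[I,J]$ is admissible if and only if
$$I\subseteq f(J)\quad\text{and}\quad f(I)\subseteq J,\tag{6}$$
and complete if and only if both inclusions are equalities. We repeatedly use the following fact.

$(*)$ *If $[I,J]$ and $[I',J']$ are admissible and $I\subseteq J'$, then they contain a common preferred cube.*

Indeed, $I'\subseteq f(J')\subseteq f(I)\subseteq J$. So their intersection $[I\cup I',J\cap J']$ is nonempty, and hence admissible.

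*Step 1: preferred cubes.* Let $P$ be the union of the preferred cubes. By $(*)$, two comparable points of $P$ lie in the same preferred cube. Consequently $P$ is the intersection of its upward and downward closures. Since neighbours are comparable, the preferred cubes are the connected components of $P$. Thus one up-set and one down-set determine $\mathit{prf}(f)$.

*Step 2: lower ends.* Let $\mathcal I$ be the family of lower ends of admissible cubes. Then
$$\mathcal I=\{I\mid I\subseteq f(I)\}\cap\{I\mid I\subseteq f(f(I))\}.\tag{7}$$
For if $[I,J]$ is admissible, then $I\subseteq f(J)$, and $f(J)$ is contained in both $f(I)$ and $f(f(I))$. Conversely, the two conditions in (7) make $[I,f(I)]$ an admissible cube.

The first family in (7) is a down-set. The second is union-closed, because $f\circ f$ is monotone.

*Step 3: the values of $f$ on $\mathcal I$.* For $I\in\mathcal I$ define
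$$H(I)=\bigcup\{J_0\mid[I_0,J_0]\in\mathit{prf}(f),\ I\subseteq J_0\}.$$
This set is determined by $I$ and Step 1. By $(*)$, the cubes occurring here are exactly the preferred subcubes of $[I,f(I)]$. In particular $H(I)\subseteq f(I)$.

Let $\Delta$ be the downward closure of
$$\{I+b\mid I\in\mathcal I,\ b\in f(I)\setminus H(I)\}.$$
We claim that for $I\in\mathcal I$ and $b\notin H(I)$,
$$b\in f(I)\iff I+b\in\Delta.\tag{8}$$

The forward implication holds by definition. For the converse, suppose $I+b\subseteq I'+b'$ with $I'\in\mathcal I$ and $b'\in f(I')\setminus H(I')$. Then $I\subseteq f(I')$. By $(*)$, the cubes $[I,f(I)]$ and $[I',f(I')]$ contain a common preferred cube $[I_0,J_0]$, and so
$$I\cup I'\subseteq J_0\subseteq H(I)\cap H(I').$$
Neither $b$ nor $b'$ belongs to $J_0$. Intersecting $I+b\subseteq I'+b'$ with $J_0$ gives $I\subseteq I'$. Intersecting it with the complement of $J_0$ gives $b=b'$. Hence $b\in f(I')\subseteq f(I)$, which proves (8).

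One further down-set therefore determines $f$ on $\mathcal I$.

*Step 4: upper ends.* The function $f^*(x)=A\setminus f(A\setminus x)$ is antitone. By (6), $[I,J]$ is admissible for $f$ exactly when $[A\setminus J,A\setminus I]$ is admissible for $f^*$. Applying Steps 2 and 3 to $f^*$, we find three more families that determine the family $\mathcal J$ of upper ends of admissible cubes of $f$, together with the values of $f$ on $\mathcal J$.

Admissible and complete cubes have their ends in $\mathcal I$ and $\mathcal J$, where we can now evaluate (6). So the eight families determine all four semantics. By (T1) there are $2^{O(W)}$ choices for them. ∎

## 4 Expressiveness Results

We next construct large families of realizable sets. The first construction adapts the random halfspaces with which Kane (2014, Theorem 2) showed (T2) to be tight.

**Proposition 9.** $s^{\mathit{mod}}_{\mathrm{BADF}}=\Omega\big(2^n\sqrt{(\log n)/n}\big)$.

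*Proof.* Put $m=n-1$, $q_i=2^{-n}\binom mi$ and $\beta_r=\sum_{i\le r}q_i$. Let $r$ be largest with $\beta_r\le1/n$. We first estimate $q_r$.

Hoeffding's inequality gives $r\ge m/3$. Hence $q_{r+1}\le2q_r$, and $1/n<\beta_{r+1}\le3\beta_r$.

Put $h=\sqrt{(m\ln m)/8}$. By Stirling's formula,
$$q_{\lfloor m/2-h\rfloor}=\Theta\big(m^{-1/2}e^{-2h^2/m}\big)=\Theta(n^{-3/4}).$$
This exceeds $1/n$, so $r<m/2-h$. For $1\le i\le r$ we have $q_{i-1}/q_i\le r/(m-r)$. Summing a geometric series gives $\beta_r\le q_r\,m/(2h)$. Therefore
$$nq_r\ge\frac{2h}{3m}=\Omega\big(\sqrt{(\log n)/n}\big).\tag{9}$$

Choose independent uniform points $p_a$ for $a\in A$. Let $B_a$ consist of the points that agree with $p_a$ on $a$ and have distance at most $r$ from $p_a$. Call a point *exposed* if it lies in exactly one $B_a$ and has distance exactly $r$ from that $p_a$. A given point is exposed with probability
$$nq_r(1-\beta_r)^{n-1}\ge nq_r/e.$$
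By (9), we can fix the $p_a$ so that the set $Z$ of exposed points has size $\Omega(2^n\sqrt{(\log n)/n})$.

For $Y\subseteq Z$, take the flip sets $K_a=B_a\setminus Y$. Only points at distance $r$ from $p_a$ are removed from $B_a$, so $y\in K_a$ implies $\langle y,p_a\rangle\subseteq K_a$. Also, $K_a$ contains no $a$-edge. Proposition 1 shows that the ADF is bipolar, taking for $c_a$ whichever of $p_a$ and $A\setminus p_a$ contains $a$.

Its models within $Z$ are exactly the points of $Y$. We obtain $2^{|Z|}$ different model sets. ∎

Preferred cubes can carry more information than models, since they also record which statements are free.

**Proposition 10.** $s^{\mathit{prf}}_{\mathrm{BADF}}=\Omega(W\log n)$.

*Proof.* Fix $z\in A$ and put $k=\lfloor(n-1)/2\rfloor$. Consider the inclusion graph between the $k$-subsets and the $(k+1)$-subsets of $A-z$. We write its edges as $(I,I+a)$.

For a matching $M$ in this graph, define an ADF as follows. Put $K_z=2^A$. For $a\ne z$ and a point $x$, write $x'=x-z$, and let $x\in K_a$ in exactly these two cases:

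- $a,z\notin x$, and either $|x'|<k$ or $(x',x'+a)\in M$;
- $a,z\in x$, and either $|x'|>k+1$ or $(x'-a,x')\in M$.

The first case defines a down-set and the second an up-set. They differ on $z$, so $K_a$ contains no $a$-edge. The set $K_z$ meets every $z$-edge. By Proposition 1, with all poles equal to $A$, the ADF is bipolar.

Every admissible cube has $z$ free. For an edge $(I,I+a)$ of the graph, consider the square $Q=[I,I+a+z]$.

Suppose the edge belongs to $M$. Since $M$ is a matching, $Q$ meets only the flip sets $K_z$ and $K_a$, so it is admissible. Both $I$ and $I+a+z$ lie in $K_a$, so neither $z$-edge of $Q$ is admissible. Thus $Q$ is preferred.

Suppose the edge does not belong to $M$. Then $[I,I+z]$ avoids $K_a$, and so it is admissible whenever $Q$ is. Thus $Q$ is not preferred. Hence the preferred cubes determine $M$.

The graph has $E=\Theta(nW)$ edges and maximum degree at most $n$. Choose $j=\lfloor E/(4n)\rfloor=\Theta(W)$ disjoint edges one at a time. At least $E/2$ edges are available at every step. The number of matchings is therefore at least $(E/2)^j/j!\ge(2n)^j$. ∎

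Admissible and complete cubes may overlap, which allows a single point to contribute linearly many bits. The random choice of centres below is borrowed from Ellis's (2011) construction of irredundant families of cubes.

**Proposition 11.** *For $\sigma\in\{\mathit{adm},\mathit{com}\}$ we have $s^\sigma_{\mathrm{BADF}}=\Omega(nW)$ and $s^\sigma_{\mathrm{ADF}}=\Omega(n2^n)$.*

*Proof.* Fix $k\ge3$ and a set of points called *centres*. Let $Z$ consist of the points at distance exactly $k$ from one centre and more than $k$ from all others.

Put $f(x)=x$ whenever $x$ has distance less than $k$ from some centre. For $y\in Z$ with centre $p$, choose $f(y)\in\langle y,p\rangle$ at distance at least two from $y$. There are $2^k-k-1\ge2^{k-1}$ choices. The remaining values of $f$ are arbitrary.

For $y\in Z$ let $Q=\langle y,f(y)\rangle$. Every point of $Q$ other than $y$ is a fixed point of $f$, so $f(Q)=Q\setminus\{y\}$. As $Q$ has dimension at least two, it is complete. Every admissible cube containing $y$ contains $Q$.

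Thus $Q$ is the smallest member of $\sigma(f)$ containing $y$, and $f(y)$ is its corner opposite to $y$. Different choices on $Z$ therefore give different sets $\sigma(f)$, at least $2^{(k-1)|Z|}$ in total.

For BADFs, take the single centre $\emptyset$ and $k=\lfloor n/2\rfloor$, and put $f(x)=\emptyset$ for $|x|>k$. Then $|Z|=W$. Each $K_a$ is an up-set whose points all contain $a$, so $f$ is bipolar by Proposition 1.

For ADFs, take $k=\lfloor n/4\rfloor$ and $\beta=\sum_{i\le k}\binom ni$. Each summand before the last is at most a third of the next, so $\beta\le\frac32\binom nk$. Make each point a centre independently with probability $1/\beta$. A given point belongs to $Z$ with probability
$$\binom nk\frac1\beta\Big(1-\frac1\beta\Big)^{\beta-1}\ge\frac2{3e}.$$
Some choice of centres thus gives $|Z|=\Omega(2^n)$. ∎

We can now assemble the table.

**Theorem 12.** *For $\mathcal F\in\{\mathrm{AF},\mathrm{SETAF},\mathrm{BADF},\mathrm{ADF}\}$ and $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{mod}\}$, the function $s^\sigma_{\mathcal F}(n)$ satisfies the bounds in Table 1. These determine it up to a constant factor, except for BADFs under $\mathit{prf}$, where they determine it up to a factor $O((\log n)^{3/2})$.*

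*Proof.* *AFs.* There are $2^{n^2}$ AFs. The models of a symmetric irreflexive AF are the maximal independent sets of its graph. They determine the graph, since two vertices are nonadjacent exactly when some such set contains both. Hence $s^{\mathit{mod}}_{\mathrm{AF}}\ge\binom n2$, and (2) gives the rest of the row.

*SETAFs.* Proposition 8 gives the upper bounds. Let $V$ be any family of $\lfloor n/2\rfloor$-sets. Put $f(x)=A$ for $|x|<\lfloor n/2\rfloor$, put $f(x)=x$ on $V$, and put $f(x)=\emptyset$ otherwise. This is a SETAF with model set $V$. Hence $s^{\mathit{mod}}_{\mathrm{SETAF}}\ge W$, and (2) applies.

*BADFs.* For $\mathit{mod}$ use Propositions 7 and 9. For $\mathit{prf}$ use Corollary 6 and Proposition 10. By (T1), there are at most $2^n2^{O(W)}$ unate functions and thus $2^{O(nW)}$ BADFs. This matches Proposition 11 for $\mathit{adm}$ and $\mathit{com}$.

*ADFs.* There are $2^{n2^n}$ ADFs, which matches Proposition 11 for $\mathit{adm}$ and $\mathit{com}$. Every set of points is a model set: map its members to themselves and all other points to their complements (Strass 2015).

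For $\mathit{prf}$, take a perfect matching of the hypercube and let $f$ exchange the ends of each matching edge. The preferred cubes are exactly these edges. Conversely, every set of preferred cubes arises from a partition into cubes by deleting some one-point cubes, which can be done in at most $2^{2^n}$ ways. So (T3) gives $s^{\mathit{prf}}_{\mathrm{ADF}}=(\frac12+o(1))2^n\log n$. ∎

Theorem 12 measures how far characterization functions can be compressed. The smallest class of functions containing a $\sigma$-characterization of every $V\in\Sigma^\sigma_{\mathcal F}$ has exactly $2^{s^\sigma_{\mathcal F}}$ members. Likewise, any binary description that determines $V$ needs at least $s^\sigma_{\mathcal F}-1$ bits for some $V$.

The full table of $n2^n$ bits therefore has optimal order in precisely two cases, namely general ADFs under $\mathit{adm}$ and $\mathit{com}$. The characterizations of Theorem 5 have optimal length up to a power of $\log n$.

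The theorem also strengthens each strict inclusion in the hierarchy.

**Corollary 13.** *Let $\mathcal F$ precede $\mathcal F'$ in the list AF, SETAF, BADF, ADF, and let $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{mod}\}$.*

1. *As $n\to\infty$, we have $|\Sigma^\sigma_{\mathcal F}|=|\Sigma^\sigma_{\mathcal F'}|^{o(1)}$.*
2. *Suppose every set in $\Sigma^\sigma_{\mathcal F'}$ arises by restricting to $A$ the $\sigma$-interpretations of an $\mathcal F$-knowledge base with $k(n)$ additional statements. Then $k(n)\to\infty$. For $\mathcal F=\mathrm{SETAF}$, $\mathcal F'=\mathrm{ADF}$ and $\sigma\in\{\mathit{adm},\mathit{com}\}$, we have $k(n)\ge\frac32\log n-O(1)$.*

*Proof.* Table 1 gives $s^\sigma_{\mathcal F}=o(s^\sigma_{\mathcal F'})$, which is the first claim.

The hypothesis of the second claim implies $s^\sigma_{\mathcal F}(n+k)\ge s^\sigma_{\mathcal F'}(n)$. For bounded $k$, replacing $n$ by $n+k$ changes each upper bound in the table by a bounded factor, so this inequality fails for large $n$. In the last case it gives $2^{n+k}/\sqrt n=\Omega(n2^n)$. ∎

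## 5 Discussion

We have shown that bipolar realizability under preferred and model semantics has witnesses of $o(2^n)$ bits, and we have estimated the sizes of all sixteen signatures. The estimates reveal a difference between the formalisms that strict inclusion leaves hidden. For SETAFs, passing from models to admissible or complete interpretations changes the logarithmic size by at most a constant factor. For BADFs it gains a factor of order $n/\sqrt{\log n}$, and for ADFs a factor of order $n$.

In related work, Baumann and Strass (2017) count bipolar acceptance conditions, whereas we count their semantic outcomes. ADFs are also Boolean networks (Heyninck, Knorr and Leite 2024), with admissible cubes corresponding to trap spaces. Gadouleau (2026) characterizes the possible collections of trap spaces. Theorem 12 shows that there are $2^{\Theta(n2^n)}$ such collections, and that unate networks have $2^{\Theta(2^n\sqrt{(\log n)/n})}$ different sets of fixed points.

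We have not determined the exact order of $s^{\mathit{prf}}_{\mathrm{BADF}}$. Its ratio to $2^n/\sqrt n$ lies between constant multiples of $\log n$ and $(\log n)^{5/2}$. Closing this gap would complete Table 1.
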